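\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\title{Causal Discovery of Macroeconomic State-Space Models\\ without Faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hall-Hoffarth (2022) classifies $k$ observed series as endogenous states, exogenous states and controls, using a uniqueness theorem that assumes faithfulness and a search over up to $3^k$ models. This paper removes faithfulness, which fails in every log-linear DSGE solution in which an endogenous state matters. I characterise all classifications compatible with the data, allowing any mixture of exact and noisy equations and arbitrary cancellations among coefficients. Under rank conditions this yields a necessary and sufficient condition for uniqueness. In the leading cases the classification is found in $O(k^3)$ operations, while in general the problem is NP-hard. For exact models with $n$ endogenous and $q$ exogenous states that satisfy explicit rank conditions, $n+q+2$ observations reveal the endogenous states with probability one, and $n+q+1$ do not. The optimal order of the sample size for the full classification, uniformly in $k$, is also determined.
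\end{abstract}

\begin{quote}
\textit{``Finding the state is an art.''}

\hfill -- Ljungqvist and Sargent, \textit{Recursive Macroeconomic Theory}
\end{quote}

\noindent\textbf{JEL}: C32; C52; E17\\
\textbf{Keywords}: DAG, DSGE, Faithfulness, Identification, State Variable

\tableofcontents

\section{Introduction}

Causal discovery algorithms usually rely on faithfulness, the assumption that every conditional independence in the data is visible in the causal graph. Macroeconomics is an awkward setting for this assumption. A DSGE model typically has fewer shocks than variables, so its variables obey exact linear relations. Its coefficients also depend on a few deep parameters, so cancellations cannot be dismissed as accidents.

There is nevertheless much to be learned from the graph. Whether consumption is subject to habits, or inflation to indexation, comes down to whether these series are state variables. Hall-Hoffarth (2022) posed this as a structure learning problem. His main result, Theorem 2 of that paper, says that under faithfulness two families of conditional independence conditions and a minimum state variable criterion single out one model. His algorithm enumerates up to $3^k$ candidates, and its guarantee is asymptotic.

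This paper improves that result in three ways. First, Theorem \ref{main} dispenses with faithfulness and describes the whole set of models that fit the data. It needs neither normality nor stationarity, and it allows each endogenous equation to have a disturbance of its own, or none. The conditions tested are stronger than his, since they involve the whole vector of lags. Proposition \ref{unfaithful} shows that faithfulness has to be dropped, and that his two conditions then no longer suffice.

Second, Theorem \ref{comp} replaces enumeration by an algorithm that is polynomial in $k$ whenever two measures of degeneracy are bounded. Theorem \ref{hard} shows that neither bound can be omitted unless P $=$ NP. Third, Theorems \ref{exact} and \ref{rate} give finite-sample guarantees with matching lower bounds.

Section \ref{lit} reviews earlier work and sets out the model. Section \ref{method} presents the identification theorem and the algorithm, Section \ref{results} the finite-sample results, and Section \ref{concl} concludes. The theorems are proved in the appendices.

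\section{Literature Review}\label{lit}

\subsection{DAGs}

A DAG is \textit{faithful} to a distribution if its d-separations are exactly the conditional independences of that distribution. It is well known that deterministic relations can destroy faithfulness (Spirtes et al., 2000). Yang et al.\ (2022) study linear causal models with such relations. Li et al.\ (2024) obtain partial identification in their presence by assuming the sparsest Markov representation condition of Raskutti and Uhler (2018). Here the uniqueness of the smallest representation is characterised rather than assumed.

Graphical identification of structural VARs goes back to Swanson and Granger (1997) and Demiralp and Hoover (2003). The closest recent work I know of is Reale et al.\ (2026). They use excluded lags to orient contemporaneous edges, and recover an equivalence class consistently by a search that is exponential in $k$. Their graphs are more general than those below. However, they require positive shock variances in all equations, together with faithfulness given the past or a sparsest representation condition. Lemma \ref{roots} is a counterpart of their orientation rule that needs neither requirement.

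\subsection{DSGE Models}

Let $w_t\in\mathbb R^k$ be observed. A partition $\pi=(X,Y,Z)$ of $\{1,\dots,k\}$ splits $w_t$ into $n$ endogenous states $x_t$, controls $y_t$, and $q$ exogenous states $z_t$. The model is
\begin{align}
 \begin{pmatrix}x_t\\y_t\end{pmatrix}&=Kx_{t-1}+Lz_t+\eta_t,
 \qquad K=\begin{pmatrix}C\\A\end{pmatrix},\quad L=\begin{pmatrix}D\\B\end{pmatrix},\label{endo}\\
 z_t&=Ez_{t-1}+\epsilon_t,\qquad E\text{ diagonal}.\label{exo}
\end{align}
All variables have mean zero and finite variance. The $k$ entries of $(\epsilon_t,\eta_t)$ are uncorrelated with one another and with all earlier observations. Their variances do not depend on $t$, and those of $\epsilon_t$ are positive. Rows and columns of matrices are indexed by the variables they refer to.

Call the model \textit{exact} if $\eta_t=0$, and \textit{regular} if every entry of $\eta_t$ has positive variance. Call it \textit{stationary} if $C$ and $E$ have spectral radius below one and $w_t$ is the stationary solution. Hall-Hoffarth's theorem concerns stationary Gaussian exact models, while the likelihood he fits to data is that of a regular model.

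The \textit{summary graph} has the $k$ variables as vertices and one edge for each nonzero entry of $K$, $L$ and $E$. Edges from $L$ are \textit{contemporaneous}. The others, including loops, are \textit{lagged}.

\begin{assumption}\label{ass}
(a) At every date the entries of $x_t$ are linearly independent random variables.
(b) Every connected component of the summary graph has at least two vertices and at least one lagged edge.
\end{assumption}

Part (a) excludes a state that could be substituted out. Part (b) holds in any connected model with $k\ge2$ and some dynamics. It excludes, for instance, an AR(1) series unrelated to all the others, which could equally well be called an endogenous or an exogenous state.

Komunjer and Ng (2011) give rank conditions for identifying the parameters of a specified DSGE model, and Franchi and Paruolo (2015) study minimality of its solution. In that literature the state vector is defined up to a change of basis. Here the states must be chosen from among the observed series, which makes the problem combinatorial.

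\section{Methodology}\label{method}

\subsection{Validity of the Faithfulness Assumption}

The two conditions in Hall-Hoffarth's theorem are:
\begin{itemize}
\item[(H1)] any two entries of $(x_t,y_t)$ are independent given $(x_{t-1},z_t)$;
\item[(H2)] each entry of $x_{t-1}$ is independent of each entry of $z_t$ given $z_{t-1}$.
\end{itemize}

\begin{proposition}\label{unfaithful}
Consider an exact model satisfying Assumption \ref{ass}(a), with $K\neq0$.
\begin{enumerate}
\item[(i)] No DAG on $(w_{t-1},w_t,w_{t+1})$ is faithful.
\item[(ii)] If $C$ is invertible, the incorrect partition $(\emptyset,Y,X\cup Z)$ satisfies (H1) and (H2) and has as many states as $\pi$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $K_{ij}\ne0$. Then $w_{j,t}$ is a function of $(x_{t-1},z_t)$, and also of $(w_{i,t+1},z_{t+1},w_{X\setminus j,t})$. Given either set it is independent of every other node. In a faithful DAG each of its neighbours must therefore belong to both sets. The sets are disjoint, so it has no neighbours. It is then independent of $(x_{t-1},z_t)$ and hence constant, a contradiction.

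(ii) The vector $(x_t,z_t)$ determines $x_{t-1}$ and so $y_t$, which gives (H1). Condition (H2) is empty.
\end{proof}

\subsection{Constraint Tests}

Fix a date $t$ such that the model holds at $t-1$ and $t$. Regard random variables as vectors, with covariance as inner product. Write $a\perp b\mid c$ if the residual of $a$ on $c$ is orthogonal to $b$. For Gaussian variables this is conditional independence.

\begin{definition}
A partition $(X',Y',Z')$ is \textbf{valid} if
\begin{align}
 w_{j,t}&\perp (w_{t-1},w_{Z'\setminus j,t})\mid w_{j,t-1}
 \quad\text{and}\quad w_{j,t}\notin\spn(w_{j,t-1})&&\text{for }j\in Z',\tag{V1}\\
 w_{i,t}&\perp (w_{t-1},w_{(X'\cup Y')\setminus i,t})\mid (w_{X',t-1},w_{Z',t})&&\text{for }i\notin Z'.\tag{V2}
\end{align}
It is \textbf{minimal} if it minimises $|X'|+|Z'|$ among valid partitions.
\end{definition}

These are the parental Markov conditions of the candidate DAG. In the Gaussian case they imply (H1) and (H2). For a stationary model, Lemma \ref{restate} shows that a partition is valid exactly when the same process solves a system (\ref{endo})--(\ref{exo}) with that partition. No additional test could therefore reject it.

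Let $H_t=\spn(w_t)$ and let $P$ be the orthogonal projection onto $H_{t-1}$. The \textit{forecast} of variable $i$ is $p_i=Pw_{i,t}$, and its \textit{innovation} is $e_i=w_{i,t}-p_i$. The variable is \textit{autonomous} if $p_i=\rho_iw_{i,t-1}$ for some scalar $\rho_i$. Finally, put
\[
 S=\spn(\epsilon_t),\qquad U=\spn(Kx_{t-1}).
\]

\begin{theorem}\label{main}
Let (\ref{endo})--(\ref{exo}) and Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] The spaces $S$ and $U$ are determined by the covariance matrix of $(w_{t-1},w_t)$. A partition $(X',Y',Z')$ is valid if and only if $Z'$ consists of autonomous variables whose innovations form an orthogonal basis of $S$, and $U\subseteq\spn(w_{X',t-1})$.
\item[(ii)] If the model is regular and $K$ has no zero column, then $\pi$ is the only minimal partition.
\item[(iii)] Suppose that $\rank K=n$ and that the entries of $(x_{t-1},z_{t-1})$ are linearly independent. Then $\pi$ is minimal. It is the only minimal partition if and only if both of the following hold:
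\begin{itemize}
\item[(U1)] no control $i$ has $w_{i,t-1}\in\spn(x_{t-1})$;
\item[(U2)] no nonempty set of autonomous controls has innovations that form an orthogonal basis of $\spn(\epsilon_{j,t}:j\in J)$ for some $J\subseteq Z$.
\end{itemize}
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{pfmain}. The theorem has no exceptional null set of parameters. In particular, part (ii) holds whatever cancellations occur among the coefficients. The main difficulty is that a rival partition may disagree with the truth about which equations are exact and about the direction of contemporaneous effects.

Condition (U2) can fail although no two series are proportional. Take distinct $c,\rho\in(0,1)$ and
\[
 z_t=\rho z_{t-1}+\epsilon_t,\qquad x_t=cx_{t-1}+z_t,\qquad y_t=(c-\rho)x_{t-1}+z_t .
\]
The same process satisfies $y_t=cy_{t-1}+\epsilon_t$, $x_t=\rho x_{t-1}+y_t$ and $z_t=(\rho-c)x_{t-1}+y_t$. No amount of data can tell whether $y$ or $z$ is exogenous. Such coincidences can be ruled out by inspecting the solution matrices.

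\begin{definition}
An exact model satisfying Assumption \ref{ass} is \textbf{separated} if $C$ is invertible and, for every control $i$,
\begin{itemize}
\item[(S1)] $(A_i,B_i)$ is not in the row space of $(C\ \,D)$;
\item[(S2)] $(A_iC,\ A_iD+B_iE)$ is not a multiple of $(A_i,B_i)$.
\end{itemize}
\end{definition}

\begin{corollary}\label{sep}
In a separated model $\pi$ is the only minimal partition, $X=\{i:w_{i,t-1}\in U\}$, and $Z$ is the set of autonomous variables outside $X$.

Suppose a family of stationary exact models depends real-analytically on deep parameters in a connected open set. If one member is separated, then almost every member is.
\end{corollary}

\begin{proof}
The entries of $(x_{t-2},z_{t-1})$ are linearly independent, by Assumption \ref{ass}(a) and (\ref{exo}). In these coordinates a control has lag $(A_i,B_i)$ and forecast $(A_iC,A_iD+B_iE)$, while $x_{t-1}$ has coordinates $(C\ \,D)$. So invertibility of $C$ gives the hypotheses of Theorem \ref{main}(iii), (S1) is (U1), and (S2) says that no control is autonomous.

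Each requirement, including nonsingularity of $\Var(x_t)$, says that an analytic matrix has full rank. Assumption \ref{ass}(b) persists as long as the nonzero coefficients stay nonzero. An analytic function that is nonzero at one point is nonzero almost everywhere.
\end{proof}

The second statement allows the cross-equation restrictions of DSGE models, which Hall-Hoffarth identifies as the obstacle to the usual measure-zero defence of faithfulness.

\subsection{Algorithm}

\begin{algo}\label{alg}
The input is the covariance matrix of $(w_{t-1},w_t)$.
\begin{enumerate}
\item Compute $S$ and $U$ from formulas (\ref{Sform}) and (\ref{Uform}) in Appendix \ref{pfmain}, and set $q=\dim S$.
\item Start from the set of autonomous $i$ with $0\ne e_i\in S$. While the set has more than $q$ members, choose two with non-orthogonal innovations and branch on which to delete. Keep the resulting sets $Z'$ whose innovations are pairwise orthogonal.
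\item For $m=0,1,\dots$, consider each kept $Z'$ and each $m$-element set $J$ disjoint from it. Put
\[
 W=U+\spn(w_{J,t-1}),\qquad I=\{i\notin Z':w_{i,t-1}\in W\}.
\]
Accept $(Z',I)$ if $w_{I,t-1}$ spans $W$. Stop after the first $m$ at which some pair is accepted.
\end{enumerate}
\end{algo}

Let $d=n-\rank K$, and let $s$ be the number of autonomous $i\notin Z$ with $0\neq e_i\in S$. Neither number needs to be known.

\begin{theorem}\label{comp}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] The minimal partitions are exactly those obtained from an accepted pair $(Z',I)$ by choosing $X'\subseteq I$ whose lags form a basis of $\spn(w_{I,t-1})$. Algorithm \ref{alg} finds these pairs and decides uniqueness in $O(2^sk^{d+3})$ arithmetic operations. For regular or separated models, the minimal partition can be found in $O(k^3)$ operations.
\item[(ii)] Suppose the input is estimated with error $O_p(T^{-1/2})$, and every zero test is replaced by a comparison of the absolute value with $T^{-1/4}$. Then the output is correct with probability tending to one.
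\end{enumerate}
\end{theorem}

\begin{theorem}\label{hard}
Let the input be the rational covariance matrix of $(w_{t-1},w_t)$ in a stationary Gaussian exact model satisfying Assumption \ref{ass}.
\begin{enumerate}
\item[(i)] Deciding whether the minimal partition is unique is coNP-hard, even when $d=0$.
\item[(ii)] Computing the minimal number of states is NP-hard, even when $s=0$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix \ref{pfcomp}.

\section{Results}\label{results}

This section concerns exact models with $n,q\ge1$, observed at dates $1,\dots,T$. Put $r=n+q$. The estimators have no tuning parameters and do not use $n$ or $q$. Proofs are in Appendices \ref{pfexact} and \ref{pfrate}.

\subsection{Endogenous States}

Let $\mathbf W$ be the matrix with rows $w_2^\top,\dots,w_T^\top$, and define
\[
 \hat X=\{i:(w_{i,1},\dots,w_{i,T-1})^\top\text{ is in the column space of }\mathbf W\}.
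\]
Thus a variable is declared an endogenous state if its lag can be reconstructed from current observations. The idea of finding a state space by intersecting past and future data comes from subspace identification (Moonen et al., 1989).

\begin{theorem}\label{exact}
\begin{enumerate}
\item[(i)] Let (\ref{endo}) hold with $\eta_t=0$. Suppose that $C$ is invertible, that $(D,CD,\dots,C^{n-1}D)$ has rank $n$, and that (S1) holds. If $(x_0,z_1,\dots,z_T)$ has a joint density and $T\ge r+2$, then almost surely $\hat X=X$ and $\rank\mathbf W=r$.
\item[(ii)] Let $T=r+1$ and $k=r+1$. For every estimator of $X$, the supremum of its error probability over stationary Gaussian separated models with these $n$ and $q$ is at least $1/2$.
\end{enumerate}
\end{theorem}

Part (i) does not use (\ref{exo}), so the exogenous states may be nonlinear, heavy-tailed or subject to breaks. For models with the dimensions of Hall-Hoffarth's RBC and New Keynesian examples, the threshold is five and six observations respectively.

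\subsection{Exogenous States}

Exogeneity is a statistical property, and the difficulty of detecting it depends on how far the controls are from being autonomous. Define
\[
 \Delta_i=\min_\rho\|p_i-\rho w_{i,t-1}\|\big/\|e_i\|,
\]
with $\Delta_i=\infty$ if $e_i=0$. Let $\hat\Delta_i$ be the same quantity computed from uncentred sample moments of the $T-1$ transitions. Let $\hat Z$ consist of the $\rank\mathbf W-|\hat X|$ variables outside $\hat X$ with the smallest $\hat\Delta_i$.

Say that a stationary model has \textit{persistence at most} $\kappa$ if every linear combination $h_t$ of $(w_{t-1},w_t)$ has spectral density at most $\kappa\Var(h_t)/2\pi$. Necessarily $\kappa\ge1$.

\begin{theorem}\label{rate}
There are absolute constants $c_1,c_2>0$ such that the following hold for all $\alpha,\gamma\in(0,1/8]$.
\begin{enumerate}
\item[(i)] Consider a stationary Gaussian separated model with persistence at most $\kappa$ and $\Delta_i\ge\gamma$ for all controls. Then $(\hat X,\hat Z)=(X,Z)$ with probability at least $1-\alpha$ whenever
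\[
 T\ge c_1\,\kappa\,\frac{r+\log(1/\alpha)}{\gamma^2}.
\]
\item[(ii)] For each $n=q\ge2$ there is a finite family of such models, with $\kappa=18$ and a common $k$, on which any estimator with error probability at most $\alpha$ needs $T\ge c_2(r+\log(1/\alpha))/\gamma^2$.
\end{enumerate}
\end{theorem}

The upper bound does not involve the number of observables. The family in (ii) has $k$ exponential in $r$, so the rate is optimal, at bounded persistence, among bounds that hold for all $k$.

\section{Conclusion}\label{concl}

The classification of variables in a linear state-space model is governed by two subspaces, both of which can be recovered without faithfulness. This gives the full set of valid models, a criterion for uniqueness, and in the leading cases a cubic-time algorithm.

Some limitations remain. As in Hall-Hoffarth (2022), the states must be observed without measurement error and the exogenous processes must be mutually uncorrelated. The sharp sample sizes apply to exact models and presume exact arithmetic. For models with disturbances I have proved consistency but no optimal rate.

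\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Basu, S., \& Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. \textit{Annals of Statistics}, 43.

Demiralp, S., \& Hoover, K. D. (2003). Searching for the causal structure of a vector autoregression. \textit{Oxford Bulletin of Economics and Statistics}, 65.

Franchi, M., \& Paruolo, P. (2015). Minimality of state space solutions of DSGE models and existence conditions for their VAR representation. \textit{Computational Economics}, 46.

Garey, M. R., \& Johnson, D. S. (1979). \textit{Computers and Intractability}. Freeman.

Hall-Hoffarth, E. (2022). Causal discovery of macroeconomic state-space models. arXiv:2204.02374.

Komunjer, I., \& Ng, S. (2011). Dynamic identification of dynamic stochastic general equilibrium models. \textit{Econometrica}, 79.

Laurent, B., \& Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \textit{Annals of Statistics}, 28.

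Li, L., Dai, H., et al.\ (2024). On causal discovery in the presence of deterministic relations. \textit{NeurIPS}.

Moonen, M., De Moor, B., Vandenberghe, L., \& Vandewalle, J. (1989). On- and off-line identification of linear state-space models. \textit{International Journal of Control}, 49.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. \textit{SIAM Journal on Computing}, 24.

Pearl, J., \& Wermuth, N. (1994). When can association graphs admit a causal interpretation? In \textit{Selecting Models from Data}. Springer.

Raskutti, G., \& Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. \textit{Stat}, 7.

Reale, M., Lin, A., Tunnicliffe Wilson, G., Price, C., \& Robertson, B. (2026). Graphical identification of structural vector autoregressions through lag exclusions: consistency and reliability. arXiv:2611.40799.

Spirtes, P., Glymour, C., \& Scheines, R. (2000). \textit{Causation, Prediction, and Search}. MIT Press.

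Swanson, N. R., \& Granger, C. W. J. (1997). Impulse response functions based on a causal approach to residual orthogonalization in vector autoregressions. \textit{JASA}, 92.

Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.

van Waarde, H. J. (2021). Beyond persistent excitation: online experiment design for data-driven modeling and control. arXiv:2102.11193.

Vershynin, R. (2018). \textit{High-Dimensional Probability}. Cambridge University Press.

Willems, J. C., Rapisarda, P., Markovsky, I., \& De Moor, B. (2005). A note on persistency of excitation. \textit{Systems \& Control Letters}, 54.

Yang, Y., Nafea, M., Ghassami, A., \& Kiyavash, N. (2022). Causal discovery in linear structural causal models with deterministic relations. arXiv:2111.00341.

\endgroup

\appendix

\section{Proof of Theorem \ref{main}}\label{pfmain}

In the true model,
\begin{equation}\label{true}
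\begin{aligned}
 p_j&=E_{jj}w_{j,t-1},& e_j&=\epsilon_{j,t}&&(j\in Z),\\
 p_i&=K_ix_{t-1}+L_iEz_{t-1},\quad& e_i&=L_i\epsilon_t+\eta_{i,t}\quad&&(i\notin Z).
\end{aligned}
\end{equation}
No variable is zero. Indeed, $w_{i,t}=0$ forces $i\notin Z$, $L_i=0$ and then $K_i=0$. By Assumption \ref{ass}(a) it also forces $i\notin X$, so $i$ would be isolated. The same holds at $t-1$.

Given a partition $\pi'=(X',Y',Z')$, let $S'=\spn(e_j:j\in Z')$, and let $\nu_i$ be the residual of $e_i$ on $S'$.

\begin{lemma}\label{restate}
The partition $\pi'$ is valid if and only if
\begin{enumerate}
\item[(a)] the members of $Z'$ are autonomous, with nonzero and pairwise orthogonal innovations;
\item[(b)] the $\nu_i$, $i\notin Z'$, are pairwise orthogonal;
\item[(c)] $P(H_t\cap S'^\perp)\subseteq\spn(w_{X',t-1})$.
\end{enumerate}
Under (a), the equations
\begin{equation}\label{decomp}
 e_i=\sum_{j\in Z'}L'_{ij}e_j+\nu_i,\qquad p_i=\sum_{j\in Z'}L'_{ij}p_j+u_i\qquad(i\notin Z')
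\end{equation}
define $L'$ and $u_i$ uniquely, and the $u_i$ span $P(H_t\cap S'^\perp)$.
\end{lemma}

\begin{proof}
The residual of $w_{j,t}$ on its own lag is orthogonal to $H_{t-1}$ exactly when $j$ is autonomous. It then equals $e_j$, and $\langle e_j,w_{l,t}\rangle=\langle e_j,e_l\rangle$. So (V1) is equivalent to (a).

Assume (a). The vectors $w_{i,t}-\sum_jL'_{ij}w_{j,t}=u_i+\nu_i$ lie in $H_t\cap S'^\perp$, and together with $w_{Z',t}$ they span $H_t$. The projections of $w_{Z',t}$ on $S'$ are linearly independent. Hence the $u_i+\nu_i$ span $H_t\cap S'^\perp$, and the $u_i$ span its image under $P$.

The projection of $w_{i,t}$ on $H_{t-1}+\spn(w_{Z',t})=H_{t-1}\oplus S'$ is $u_i+\sum_jL'_{ij}w_{j,t}$. Thus the residual of $w_{i,t}$ on $G=\spn(w_{X',t-1},w_{Z',t})$ is orthogonal to $H_{t-1}$ exactly when
\[
 u_i\in G\cap H_{t-1}=\spn(w_{X',t-1}).
\]
That residual is then $\nu_i$, and $\langle\nu_i,w_{l,t}\rangle=\langle\nu_i,\nu_l\rangle$. So (V2) is equivalent to (b) and (c).
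\end{proof}

For the true partition $\nu_i=\eta_{i,t}$ and $u_i=K_ix_{t-1}$. Hence $\pi$ is valid and
\begin{equation}\label{Uform}
 U=P(H_t\cap S^\perp).
\end{equation}
It remains to show that every valid partition has $S'=S$. The following objects depend only on the covariance matrix.

Call $l$ \textit{free} if $e_l$ is not in the span of the other innovations (a coloop, in matroid terms). Let $Q$ be the set of free variables and $S_0=\spn(e_i:i\notin Q)$. For $l\in Q$ let $f_l$ be the residual of $e_l$ on $S_0$. The $f_l$ are linearly independent, so their Gram matrix $\Omega$ is invertible. Let $\Gamma$ be the graph on $Q$ that joins $i\neq l$ when
\[
 \Omega_{il}\ne0\quad\text{and}\quad(\Omega^{-1})_{il}\ne0 .
\]
Comparing the zeros of a covariance matrix with those of its inverse is a classical device (Pearl and Wermuth, 1994).

A linear relation among the entries of $w_{t-1}$ also holds among their innovations, which have the same covariance matrix as the $e_i$. No such relation can therefore involve a free variable. So each $h\in H_{t-1}$ has a well-defined coefficient $[h]_l$ on $w_{l,t-1}$ when $l\in Q$. Call $l\in Q$ a \textit{root} if it is autonomous, $e_l\perp S_0$, and
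\begin{equation}\label{root}
 [p_i]_l=\rho_l\,\langle e_i,e_l\rangle/\|e_l\|^2\qquad\text{for all }i.
\end{equation}

\begin{lemma}\label{free}
Let $\pi'$ be valid.
\begin{enumerate}
\item[(a)] $L'_{ij}=0$ whenever $j\in Z'\cap Q$ and $i\notin Z'\cup Q$. Also $S_0=\spn(e_j:j\in Z'\setminus Q)$.
\item[(b)] The edges of $\Gamma$ are exactly the pairs $i\in Q\setminus Z'$, $j\in Q\cap Z'$ with $L'_{ij}\ne0$.
\item[(c)] Every member of $Q\cap Z'$ is a root.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $i\notin Z'$. If $\nu_i\neq0$, then $\nu_i$ is orthogonal to every innovation except $e_i$, so $i$ is free. If $\nu_i=0$, then (\ref{decomp}) is a linear relation among innovations, so neither $i$ nor any $j$ with $L'_{ij}\ne0$ is free. Both claims follow.

(b) By (a), $f_j=e_j$ for $j\in Q\cap Z'$. For $i\in Q\setminus Z'$ we have $f_i=\sum_{j\in Q\cap Z'}L'_{ij}e_j+\nu_i$ with $\nu_i\ne0$. Let $\Lambda$ be this block of $L'$. Let $\Sigma$ and $\Psi$ be the positive diagonal Gram matrices of these $e_j$ and $\nu_i$. Then
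\[
 \Omega=\begin{pmatrix}\Sigma&\Sigma\Lambda^\top\\ \Lambda\Sigma&\Lambda\Sigma\Lambda^\top+\Psi\end{pmatrix},\qquad
 \Omega^{-1}=\begin{pmatrix}\Sigma^{-1}+\Lambda^\top\Psi^{-1}\Lambda&-\Lambda^\top\Psi^{-1}\\-\Psi^{-1}\Lambda&\Psi^{-1}\end{pmatrix}.
\]
Off the diagonal, both are nonzero exactly at the nonzero entries of $\Lambda$ and $\Lambda^\top$.

(c) Let $l\in Q\cap Z'$. It is autonomous, and $e_l\perp S_0$ by (a). For $i\in Z'$, (\ref{root}) follows from Lemma \ref{restate}(a). For $i\notin Z'$ we have $[u_i]_l=0$, since $u_i\in\spn(w_{X',t-1})$ and $l\notin X'$. So (\ref{decomp}) gives $[p_i]_l=\rho_lL'_{il}$, and $L'_{il}=\langle e_i,e_l\rangle/\|e_l\|^2$.
\end{proof}

\begin{lemma}\label{roots}
No connected component of $\Gamma$ consists entirely of roots.
\end{lemma}

\begin{proof}
Suppose that $R$ does, and apply Lemma \ref{free} to the true partition. Let $L_{ij}\neq0$. If $j\in R$, then $i$ is free by part (a). If $i\in R$, then $e_i\perp S_0$ while $\langle e_i,e_j\rangle\ne0$, so $j$ is free. In either case part (b) puts both in $R$. Thus no contemporaneous edge joins $R$ to its complement.

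It follows from (\ref{true}) that $e_i\perp e_l$ for $l\in R$ and $i\notin R$. By (\ref{root}), $[p_i]_l=0$ for such pairs. When $l\in X$ and $i\notin Z$ this coefficient is $K_{il}$. So no lagged edge points out of $R$.

\textit{Case 1: $R=\{l\}$.} If $l\in Z$, no other variable points into $l$. Otherwise $L_l=0$, so $K_lx_{t-1}=\rho_lw_{l,t-1}$. If $l\in X$, Assumption \ref{ass}(a) gives $K_{lj}=0$ for $j\ne l$. If $l\in Y$, then $\rho_l=[K_lx_{t-1}]_l=0$, so $K_l=0$. Thus $\{l\}$ is a component of the summary graph, contrary to Assumption \ref{ass}(b).

\textit{Case 2: $|R|\ge2$.} Each $l\in R$ has a neighbour $i$ in $\Gamma$, and $\langle e_i,e_l\rangle=\Omega_{il}\neq0$ because both are roots. Since $i$ is autonomous, $[p_i]_l=0$, and (\ref{root}) gives $\rho_l=0$. So all forecasts in $R$ vanish. By (\ref{true}), $E_{jj}=0$ for $j\in R\cap Z$. For $i\in R\setminus Z$ we then get $K_ix_{t-1}=0$, and hence $K_i=0$. Thus $R$ is a component of the summary graph with no lagged edge, again contrary to Assumption \ref{ass}(b).
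\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Let $\pi'$ be valid. By Lemma \ref{free}(b), each component of $\Gamma$ is bipartite, and $Z'$ meets it in one of its two colour classes. (For a single vertex, one class is empty.) That class consists of roots, and by Lemma \ref{roots} the other does not. So $Q\cap Z'$ equals the union $Z^*$ of all colour classes that consist of roots, which does not depend on $\pi'$. By Lemma \ref{free}(a),
\begin{equation}\label{Sform}
 S'=S_0+\spn(e_l:l\in Z^*)=S .
\end{equation}
Together with (\ref{Uform}) and Lemma \ref{restate}, this determines $S$ and $U$ and proves necessity. Conversely, if $S'=S$, then $\nu_i=\eta_{i,t}$ for $i\notin Z$ and $\nu_i=0$ for $i\in Z$. Lemma \ref{restate}(b) therefore holds automatically, and the stated conditions are (a) and (c).

(ii) Here $e_i\notin S$ for $i\notin Z$, so every valid partition has $Z'=Z$. All variables are free, so their lags are linearly independent. Hence $U\subseteq\spn(w_{X',t-1})$ exactly when $X'$ contains the index of every nonzero column of $K$.

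(iii) Now $U=\spn(x_{t-1})$. Every valid partition has $|Z'|=q$ and $|X'|\ge n$. So $\pi$ is minimal, and in any minimal partition $w_{X',t-1}$ is a basis of $U$. If (U1) fails, the offending control can be exchanged for a member of $X$, giving a second minimal partition.

If (U1) holds, then $X'=X$, because no entry of $z_{t-1}$ lies in $U$. Thus $Z'\subseteq Y\cup Z$. The innovations of $Z'$ form an orthogonal basis of $S$ exactly when those of $Z'\cap Y$ form an orthogonal basis of $\spn(\epsilon_{j,t}:j\in Z\setminus Z')$. A valid choice $Z'\ne Z$ therefore exists exactly when (U2) fails.
\end{proof}

\section{Proofs of Theorems \ref{comp} and \ref{hard}}\label{pfcomp}

\begin{proof}[Proof of Theorem \ref{comp}]
(i) Step 1 uses a bounded number of Gaussian eliminations and matrix products, and a two-colouring of $\Gamma$. It costs $O(k^3)$. Note that $[p_i]_l=\Phi_{il}$ for any matrix $\Phi$ with $p=\Phi w_{t-1}$.

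Step 2 is the standard branching algorithm for vertex cover. More than $q$ nonzero vectors in $S$ cannot be pairwise orthogonal, so a pair to branch on always exists. An orthogonal basis omits at least one member of that pair, so it survives in some branch. There are $2^s$ leaves.

For Step 3, let $n^*\le n$ be the number of endogenous states of a minimal partition, and put $m^*=n^*-\dim U\le d$. A pair accepted at level $m$ yields valid partitions with $|X'|=\dim W\le\dim U+m$. So nothing is accepted before level $m^*$, and everything obtained at that level is minimal. Conversely, the lags of a minimal $X'$ are linearly independent. Their span equals $U+\spn(w_{J,t-1})$ for some $J\subseteq X'$ of size $m^*$, so that partition is obtained.

There are $O(2^sk^d)$ pairs $(Z',J)$, each costing $O(k^3)$. Since no lag is zero, uniqueness holds exactly when only one distinct pair $(Z',I)$ is accepted and $w_{I,t-1}$ is linearly independent.

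For separated models, Corollary \ref{sep} gives the partition after Step 1. For regular models $Z=Z^*$, and the minimal $X'$ consists of those $l$ for which $[\,\cdot\,]_l$ does not vanish on $U$.

(ii) Consider the run on the true input. It tests finitely many numbers for being zero. Each is a rational function of the input whose denominators are nonzero at the truth, so each is estimated with error $O_p(T^{-1/2})$. With probability tending to one, all thresholded tests agree with the exact ones, and the two runs follow the same path.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
We reduce from exact cover by 3-sets, which is NP-complete (Garey and Johnson, 1979). Given distinct triples in $\{1,\dots,q\}$ with $q=3m$, it asks whether $m$ of them cover the set. By adding disjoint triples on new elements, we may assume that $q>80$ and that there is at least one triple.

(i) For each triple form three vectors in $\mathbb Z^q$ supported on it, with entries
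\[
 (1,1,1),\qquad(1,2,-3),\qquad(5,-4,-1)
\]
in increasing order of position. These three are pairwise orthogonal. Vectors from distinct overlapping triples are never orthogonal. This is clear if the triples share one element. If they share two, orthogonality would require two ratios of a later to an earlier entry to have product $-1$. The possible ratios are $1,2,\frac14,-3,-\frac32,-\frac45,-\frac15$, and no two have that product.

Let $h_j=10^q+10^j$, and let $o_1,\dots,o_q$ be the rows of the rational orthogonal matrix $I-2hh^\top/|h|^2$. Every triple vector $a$ has $h^\top a\ne0$. This is obvious for the first type. For the other two, $h^\top a=\sum_ja_j10^j$, whose lowest nonzero term is not divisible by the next power of ten. Since $10^q\le h_j\le2\cdot10^q$ and $\sum_j|a_j|\le10$,
\[
 0<|o_ja-a_j|=2h_j|h^\top a|/|h|^2\le80/q<1 .
\]
As $a_j$ is an integer, $o_ja\ne0$. An orthogonal basis chosen from all these vectors is therefore either $\{o_j\}$, or consists of the vectors of $m$ disjoint triples.

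Let $\zeta_t$ have $q$ independent Gaussian AR(1) coordinates with coefficient $1/2$ and unit innovation variance. Observe the exogenous states $o_j\zeta_t$ and the controls $a^\top\zeta_t$. Assumption \ref{ass} holds, $n=d=0$, and all variables are autonomous. By Theorem \ref{main}(i), the minimal partition is unique exactly when there is no exact cover.

(ii) This adapts Natarajan's (1995) reduction for sparse linear systems. Let $E_{jj}=1/(j+1)$, with unit shock variances. Observe $z_t$, the sums $\sum_{j\in J}z_{j,t}$ for all pairs $J$ and all given triples $J$, and $v_t=\sum_jz_{j,t-1}$. Take for $X$ an inclusion-minimal set of these sums whose span contains $\sum_jz_{j,t}$. One exists because of the pairs.

This is an exact model satisfying Assumption \ref{ass}. No sum is autonomous and $v$ has zero innovation, so $s=0$. The space $U$ is spanned by $\sum_jz_{j,t-1}$. Since $v_{t-1}\notin\spn(z_{t-1})$, the variable $v$ is of no use in spanning it. By Theorem \ref{main}(i), a valid partition with at most $q+m$ states exists exactly when the all-ones vector is spanned by the indicators of at most $m$ of the sets $J$. Such sets must cover all $3m$ elements, so this happens exactly when there is an exact cover.
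\end{proof}

\section{Proof of Theorem \ref{exact}}\label{pfexact}

Put $\xi_t=(x_{t-1},z_t,z_{t+1})\in\mathbb R^{n+2q}$. Rank results for such data matrices are given by Willems et al.\ (2005) and van Waarde (2021). We need a version for arbitrary projections of $\xi_t$.

\begin{lemma}\label{rank}
Under the hypotheses of Theorem \ref{exact}(i), let $M$ be a fixed $m\times(n+2q)$ matrix of rank $m\le T-1$. Then $M\xi_1,\dots,M\xi_m$ are almost surely linearly independent.
\end{lemma}

\begin{proof}
Their determinant is a polynomial in $(x_0,z_1,\dots,z_{m+1})$. It suffices to find one solution of $x_t=Cx_{t-1}+Dz_t$ on which it is nonzero. For $c\in\mathbb R^q$ and real $\lambda\ne0$ outside the spectrum of $C$, there is a solution with
\[
 \xi_t=\lambda^t\xi(\lambda,c),\qquad \xi(\lambda,c)=\big((\lambda I-C)^{-1}Dc,\ c,\ \lambda c\big).
\]
Suppose a row vector $(a,b,b')$ annihilates $\xi(\lambda,c)$ for all $c$ and infinitely many $\lambda$. Then $a(\lambda I-C)^{-1}D+b+\lambda b'$ vanishes identically. Expanding at infinity gives $b=b'=0$ and $aC^jD=0$ for all $j\ge0$, so $a=0$.

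Hence the vectors $M\xi(\lambda,c)$ span $\mathbb R^m$, even if finitely many $\lambda$ are excluded. Choose successively a basis $M\xi(\lambda_l,c_l)$, $l=1,\dots,m$, with distinct $\lambda_l$. On the sum of the corresponding solutions, $(M\xi_1,\dots,M\xi_m)$ is the product of this basis matrix and the nonsingular Vandermonde matrix $(\lambda_l^t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
(i) Since $C$ is invertible, the column space of $\mathbf W$ is that of the matrix with rows $(x_t^\top,z_{t+1}^\top)$, $t=1,\dots,T-1$. In particular $X\subseteq\hat X$. The entries of $(x_t,z_{t+1})$ are $r$ independent linear functionals of $\xi_t$, so $\rank\mathbf W=r$ almost surely by Lemma \ref{rank}.

Let $i\notin X$. The coefficient row of $w_{i,t}$ on $(x_{t-1},z_t)$ is outside the row space of $(C\ \,D)$. For controls this is (S1), and for exogenous states it follows from the invertibility of $C$. So $(x_t,z_{t+1},w_{i,t})$ consists of $r+1\le T-1$ independent functionals of $\xi_t$. By Lemma \ref{rank}, $i\notin\hat X$ almost surely.

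(ii) Take $E=0$ and $\Var(\epsilon_t)=I$. Draw $(C,D)$ from a density under which $C$ has spectral radius below one, and independently draw $\beta\sim N(0,I_r)$. Let the first $r$ observables be $b_t=(x_t,z_t)$. For $\delta>0$ let the control be
\[
 w_{k,t}=b_{1,t}+\delta\beta^\top b_t .
\]
Almost surely $C$ is invertible, $(D,\dots,C^{n-1}D)$ has rank $n$, and the summary graph is connected. Almost surely, too, the control's coefficient vector on $b_t$ involves $z_t$ and is not a left eigenvector of $\operatorname{diag}(C,0)$. So the model is almost surely separated.

The marginal law of $b=(b_1,\dots,b_{r+1})$ has a density. Indeed, $(C,D,x_1,z_1,\dots,z_{r+1})$ has a density on $\mathbb R^{r(r+1)}$, and $b\in\mathbb R^{r(r+1)}$ is a polynomial function of it. This function has a rational inverse wherever the vectors $(x_{t-1},z_t)$, $t=2,\dots,r+1$, are independent. That holds almost surely by Lemma \ref{rank}. So the law $\mu$ of $(b,\beta)$ has a density. It does not depend on $\delta$, and it is invariant under $F_0(b,\beta)=(b,-\beta)$.

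The sample is a function of $(b,\beta)$. Exchange the labels $1$ and $k$, which gives a prior on models with a different set $X$. The new sample is the same function of
\[
 F_\delta(b,\beta)=\Big((b_t+\delta\iota\beta^\top b_t)_{t\le r+1},\ -\frac{\beta}{1+\delta\beta_1}\Big),
\]
where $\iota$ is the first unit vector. The map $F_\delta$ is an involution. As $\delta\to0$ it converges to $F_0$, together with its derivative, uniformly on compact sets. Approximating the density of $\mu$ in $L^1$ by a continuous function of compact support and changing variables shows that the image of $\mu$ under $F_\delta$ tends to $\mu$ in total variation. The average error probabilities of any estimator under the two priors therefore sum to at least $1-o(1)$.
\end{proof}

\section{Proof of Theorem \ref{rate}}\label{pfrate}

\begin{proof}[Proof of (i)]
Since $x_t=\sum_{j\ge0}C^jDz_{t-j}$, Assumption \ref{ass}(a) implies the rank condition of Theorem \ref{exact}(i). Also $(x_0,z_1,\dots,z_T)$ is a nondegenerate Gaussian vector. For $c_1$ large we have $T\ge r+2$, so $X$ and $q$ are recovered almost surely.

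We first bound the sample moments, in the manner of Basu and Michailidis (2015). Let $N=T-1$, and let $\langle\cdot,\cdot\rangle_T$ be the sample inner product on $H_{t-1}+H_t$, a space of dimension at most $2r$. For a unit vector $h$, the covariance matrix of its $N$ observations has trace $N$ and eigenvalues at most $\kappa$. Laurent and Massart (2000, Lemma 1) show that for independent standard normal $G_l$ and weights $\lambda_l\ge0$,
\[
 \Pr\Big(\Big|\sum_l\lambda_l(G_l^2-1)\Big|>2\|\lambda\|_2\sqrt u+2\|\lambda\|_\infty u\Big)\le2e^{-u}.
\]
Thus $|\|h\|_T^2-1|\le2\sqrt{\kappa u/N}+2\kappa u/N$ with probability at least $1-2e^{-u}$.

The unit sphere has a $1/4$-net with at most $9^{2r}$ points, and the norm of a symmetric form is at most twice its largest absolute value on such a net (Vershynin, 2018, Chapter 4). Take $u=2r\log9+\log(2/\alpha)$ and $\tau=\gamma/4$. For $c_1$ large, with probability at least $1-\alpha$,
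\[
 |\langle g,h\rangle_T-\langle g,h\rangle|\le\tau\|g\|\|h\|\qquad\text{for all }g,h\in H_{t-1}+H_t .
\]

On this event every sample distance to a subspace lies between $\sqrt{1-\tau}$ and $\sqrt{1+\tau}$ times its population value. Let $\hat P$ be the sample projection on $H_{t-1}$. The sample forecast is $p_i+\hat Pe_i$. Since $e_i\perp H_{t-1}$, we have $\|\hat Pe_i\|_T\le\tau\|e_i\|/\sqrt{1-\tau}$. Hence
\[
 \hat\Delta_j\le\frac{\tau}{1-\tau}\le\frac\gamma3\quad(j\in Z),\qquad
 \hat\Delta_i\ge\frac{(1-\tau)\gamma-\tau}{\sqrt{1-\tau^2}}\ge\frac\gamma2\quad(i\in Y),
\]
where $\hat\Delta_i=\infty$ if $e_i=0$. So $\hat Z=Z$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\Theta$ be a maximal $1/2$-separated subset of $\{\theta\in\mathbb R^n:\theta_1=0,\ |\theta|\le1\}$. Comparing volumes gives $|\Theta|\ge2^{n-1}$. In model $\theta$, let $z_t$ be standard Gaussian white noise in $\mathbb R^n$ and
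\[
 x_t=\big(\tfrac12I+2\gamma\iota\theta^\top\big)x_{t-1}+z_t .
\]
The observables are $x_t$, the entries $z_{2,t},\dots,z_{n,t}$, and for each $\phi\in\Theta$ the series
\[
 g^\phi_t=x_{1,t}-\tfrac12x_{1,t-1}-2\gamma\phi^\top x_{t-1}=z_{1,t}+2\gamma(\theta-\phi)^\top x_{t-1}.
\]
Thus $g^\theta=z_1$ is exogenous and the other $g^\phi$ are controls, so the partition determines $\theta$.

Assumption \ref{ass} holds and $C$ is invertible. Since $D=I$, a control could violate (S1) only by having the same row as $x_1$. Its coefficient on $x_{1,t-1}$ is $0$ rather than $1/2$, so (S1) holds.

A control has innovation $z_{1,t}$. Its forecast contains the term $2\gamma(\theta-\phi)^\top z_{t-1}$, which is independent of the rest of the forecast and of its own lag. Hence $\Delta_i\ge2\gamma|\theta-\phi|\ge\gamma$, which also gives (S2).

Every linear combination of $(w_t,w_{t+1})$ is a linear combination of $\xi_t$, and $\Var(\xi_t)\succeq I$. Since $\|C\|\le3/4$, the transfer function from $z$ to $\xi$ has squared norm at most $16+1+1$. So the persistence is at most $18$.

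The sample is a function of $x_0,\dots,x_T$ that does not depend on $\theta$. Condition on the entire paths of coordinates $2,\dots,n$ of $x$, whose law does not depend on $\theta$ either. Each transition of the first coordinate then has variance one. Its means under $\theta$ and $\phi$ differ by $2\gamma(\theta-\phi)^\top x_{t-1}$, which has mean square at most $64\gamma^2/3$. The initial value $x_{1,0}$ has conditional variance $4/3$. Its means differ by $2\gamma\sum_{j\ge0}2^{-j}(\theta-\phi)^\top x_{-1-j}$, which has mean square at most $256\gamma^2/3$. The Kullback--Leibler divergence between any two sample laws is therefore at most
\[
 32\gamma^2+\tfrac{32}{3}\gamma^2T\le\mathcal K:=43\gamma^2T .
\]

Fano's inequality gives $\alpha\ge1-(\mathcal K+\log2)/\log|\Theta|$, and the Bretagnolle--Huber inequality gives $\alpha\ge\frac14e^{-\mathcal K}$ (Tsybakov, 2009, Chapter 2). Since $\alpha\le1/8$,
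\[
 \mathcal K+\log2\ge\tfrac78(n-1)\log2,\qquad \mathcal K\ge\tfrac13\log(1/\alpha)\ge\log2 .
\]
With $r=2n\ge4$, these yield $T\ge c_2(r+\log(1/\alpha))/\gamma^2$.
\end{proof}

\end{document}
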